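# Extending strongly nonexpansive mappings in Hilbert space: bounded domains and the exact condition on the modulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every strongly nonexpansive mapping defined on a bounded subset of a real Hilbert space extends to a strongly nonexpansive mapping of the whole space, with an explicit modulus. For unbounded domains this fails, even for a single orbit in the plane. In dimension at least two, and for suitably normalized moduli, we determine exactly which moduli guarantee an extension from every subset. They are the ones which, on each range $\varepsilon_0\le\varepsilon\le 2d$, dominate a positive multiple of $\varepsilon^2/d$, the modulus of compositions of projections. We also characterize the subsets of graphs of maximal monotone, uniformly monotone operators, and show that extendability from three-point sets forces a norm to come from an inner product.

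**Keywords:** Strongly nonexpansive mappings, Kirszbraun's theorem, uniformly monotone operators, asymptotic regularity.

**Mathematics Subject Classification (2020):** 47H09, 47H05, 54C20, 46C15

## 1 Introduction

In [10], Kohlenbach computed a rate for Bauschke's theorem [2] that a composition $T$ of $N$ metric projections in a Hilbert space $H$ is asymptotically regular. One input of this computation is that $T$ is strongly nonexpansive (SNE) in the sense of Bruck and Reich [5]. In quantitative form this says that

$$\|x-y\|\le d\ \wedge\ \|(x-y)-(Tx-Ty)\|\ge\varepsilon\ \to\ \|x-y\|-\|Tx-Ty\|\ge\omega(d,\varepsilon),$$

where the SNE-modulus is $\omega(d,\varepsilon)=\varepsilon^2/(16N^2d)$.

Two kinds of hypotheses occur side by side in [10]. Theorem 2.5 there, which converts an SNE-modulus and a bound on approximate fixed points into a rate, concerns selfmappings of an arbitrary set. Theorems 2.16 and 2.19 go through maximal monotone operators and concern mappings defined on all of $H$. This suggests the following question.

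*Is an SNE-mapping on a subset $C\subseteq H$ the restriction of an SNE-mapping on $H$, and can a modulus for the extension be computed from the given one?*

The second part matters because the bounds in [9, 10] use strong nonexpansivity only through a modulus.

If $C$ is closed and convex, one can compose with the projection onto $C$. If $T$ is firmly nonexpansive or averaged, an affine substitution reduces the problem to the Kirszbraun–Valentine theorem [8, 17]. See [3] for firmly nonexpansive extensions with control of the range, and [1, 4] for explicit constructions. For a general modulus no such substitution is available, and averaging a nonexpansive extension with the identity changes its values on $C$. We are not aware of an earlier treatment of the question.

In this paper we show that the answer is positive if $C$ has diameter at most $b<\infty$. We may assume that $\omega$ is *normal*, meaning that it is monotone in each argument and bounded by $\varepsilon/2$ (Remark 2.2). Then $T$ has an extension with values in the closed convex hull of $T(C)$ and with the SNE-modulus

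$$\frac{3\varepsilon^2}{8d}\,\min\left\{1,\frac{\omega(b,\varepsilon/2)}{4b}\right\}$$

(Theorem 2.7). For unbounded $C$ the answer is negative (Example 2.8), and the modulus of compositions of projections marks the borderline. If $\dim H\ge2$ and $\omega$ is normal, then all mappings with modulus $\omega$ have SNE-extensions **if and only if**

$$\forall\varepsilon_0>0\ \exists\lambda>0\ \forall\varepsilon\ge\varepsilon_0\ \forall d\ge\varepsilon/2\quad\left(\omega(d,\varepsilon)\ge\lambda\,\frac{\varepsilon^2}{d}\right)$$

(Theorem 2.11). This characterizes moduli. We do not characterize the individual mappings on unbounded sets which have an SNE-extension.

The positive results rest on Theorem 2.5 below. For every convex $\varphi\ge0$ vanishing exactly at $0$, the inequality

$$\|Tx-Ty\|^2+\varphi\big(\|(x-y)-(Tx-Ty)\|^2\big)\le\|x-y\|^2$$

can be preserved without loss when $T$ is extended from an arbitrary set. The known results for averaged mappings are the case of linear $\varphi$. The proof follows the classical scheme of adding one point at a time by a minimax argument, as in Minty [13]. The new ingredient is the inequality of Lemma 2.4. For powers of the norm, inequalities of this type are obtained by interpolation in Wells and Williams [18]. Powers do not suffice here, since an SNE-modulus may vanish to infinite order.

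The same theorem identifies the restrictions of the super strongly nonexpansive mappings studied by Liu, Moursi and Vanderwerff [11] and by Sipoş [16]. It also gives a uniformly monotone counterpart of the Debrunner–Flor theorem [6]. For each $\varphi$, it shows that the best possible bound on $\|T^{n+1}x-T^nx\|$, for compositions of mappings which satisfy the above inequality and have fixed points, is given by a finite-dimensional convex program. Finally, we prove that the extension theorem for bounded sets holds in no Banach space other than Hilbert space. This excludes even $\ell^\infty$, where nonexpansive mappings do extend.

**Notations:** $H$ is a real Hilbert space, and all domains are nonempty. We write $\mathbb R_+=[0,\infty)$, $\mathbb R_+^*=(0,\infty)$, $t_+=\max\{t,0\}$, and $\overline{co}$ for the closed convex hull. For a mapping $T$ and points $x,y$ in its domain,

$$e_T(x,y):=\|(x-y)-(Tx-Ty)\|,\qquad \Delta_T(x,y):=\|x-y\|^2-\|Tx-Ty\|^2.$$

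## 2 Main results

We first prove the extension theorems, then show that their hypotheses on the modulus are necessary, and then turn to consequences.

**Definition 2.1** ([9, 10])**.** Let $X$ be a normed space and $C\subseteq X$. A mapping $T:C\to X$ is SNE with modulus $\omega:\mathbb R_+^*\times\mathbb R_+^*\to\mathbb R_+^*$ if for all $d,\varepsilon>0$ and $x,y\in C$

$$\|x-y\|\le d\ \wedge\ e_T(x,y)\ge\varepsilon\ \to\ \|x-y\|-\|Tx-Ty\|\ge\omega(d,\varepsilon).$$

**Remark 2.2.** Such a mapping is nonexpansive, so $e_T(x,y)\le2\|x-y\|$. We call $\omega$ *normal* if it is nonincreasing in $d$, nondecreasing in $\varepsilon$, and satisfies $\omega(d,\varepsilon)\le\varepsilon/2$. A mapping with modulus $\omega$ also has the normal modulus

$$\min\big\{\varepsilon/2,\ \sup\{\omega(d',\varepsilon'):d'\ge d,\ \varepsilon'\le\varepsilon\}\big\}.$$

For normal $\omega$ it suffices to check Definition 2.1 with $d=\|x-y\|$ and $\varepsilon=e_T(x,y)>0$.

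**Definition 2.3.** A *gauge* is a convex function $\varphi:\mathbb R_+\to\mathbb R_+$ which vanishes exactly at $0$. A mapping $T:C\to H$, where $C\subseteq H$, *has the gauge* $\varphi$ if

$$\forall x,y\in C\ \big(\Delta_T(x,y)\ge\varphi(e_T(x,y)^2)\big).$$

A gauge is continuous and increasing. A mapping with gauge $\varphi$ has the SNE-modulus $\varphi(\varepsilon^2)/(2d)$. The gauge $\varphi(t)=t$ describes the firmly nonexpansive mappings.

**Lemma 2.4.** *Let $\varphi$ be a gauge, $z_1,\dots,z_m\in H$ and $\mu_1,\dots,\mu_m\ge0$ with $\sum_i\mu_i=1$. Put*

$$\bar z:=\sum_i\mu_iz_i,\qquad V:=\frac12\sum_{i,j}\mu_i\mu_j\,\varphi(\|z_i-z_j\|^2).$$

1. *$\sum_i\mu_i\varphi(\|z_i-\bar z\|^2)\le V$.*
2. *If $\varphi(t)\le t$ for all $t$, then $\sum_i\mu_i\varphi(\|z_i-a\|^2)\le V+\|a-\bar z\|^2$ for every $a\in H$.*

**Proof:** Each inequality involves only finitely many values of $\varphi$. Interpolating linearly between these and $\varphi(0)=0$, we may replace $\varphi$ by a finite sum $\sum_k\gamma_k(t-c_k)_+$ with $\gamma_k,c_k\ge0$. In the second case, convexity and $\varphi(t)\le t$ bound all difference quotients of $\varphi$ by $1$, so $\sum_k\gamma_k\le1$. Both claims therefore follow if we show, for all $c\ge0$ and $a\in H$, that

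$$\sum_i\mu_i(\|z_i-a\|^2-c)_+\le\frac12\sum_{i,j}\mu_i\mu_j(\|z_i-z_j\|^2-c)_++\|a-\bar z\|^2.\tag{1}$$

After a translation, $a=0$. Let $A:=\{i:\|z_i\|^2>c\}$, let $B$ be its complement, and put $\theta:=\sum_{i\in A}\mu_i$. Then

$$\frac12\sum_{i,j}\mu_i\mu_j\|z_i-z_j\|^2=\sum_i\mu_i\|z_i\|^2-\|\bar z\|^2$$

and

$$\frac12\sum_{i,j\in B}\mu_i\mu_j\|z_i-z_j\|^2=(1-\theta)\sum_{i\in B}\mu_i\|z_i\|^2-\Big\|\sum_{i\in B}\mu_iz_i\Big\|^2\le\sum_{i\in B}\mu_i\|z_i\|^2.$$

The pairs outside $B\times B$ have total weight $1-(1-\theta)^2\le2\theta$. Hence

$$\begin{aligned}\frac12\sum_{i,j}\mu_i\mu_j(\|z_i-z_j\|^2-c)_+&\ge\frac12\sum_{(i,j)\notin B\times B}\mu_i\mu_j(\|z_i-z_j\|^2-c)\\&\ge\sum_{i\in A}\mu_i\|z_i\|^2-\|\bar z\|^2-c\theta,\end{aligned}$$

which is (1). □

**Theorem 2.5.** *Let $C\subseteq H$ be arbitrary and let $T:C\to H$ have the gauge $\varphi$.*

1. *$T$ has an extension $S:H\to H$ with gauge $\varphi$ and $ran(I-S)\subseteq\overline{co}\,(ran(I-T))$.*
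2. *If $\varphi(t)\le t$ for all $t$, then $T$ also has an extension $S:H\to\overline{co}\,(ran(T))$ with gauge $\varphi$.*

**Proof:** By Zorn's lemma it suffices to extend $T$ to one further point $x$, respecting the relevant range condition. For $c\in C$ put $w_c:=x-(c-Tc)$ in case 1 and $w_c:=Tc$ in case 2, and define

$$g_c(y):=\|y-Tc\|^2+\varphi\big(\|(x-y)-(c-Tc)\|^2\big)-\|x-c\|^2.$$

We need a point $y\in\overline{co}\{w_c:c\in C\}$ with $g_c(y)\le0$ for all $c\in C$. Each $g_c$ is continuous and convex, and $\{g_c\le0\}$ is bounded. By weak compactness it is enough to treat finitely many points $c_1,\dots,c_m$.

Let $W$ be the convex hull of $w_{c_1},\dots,w_{c_m}$. The function $(\mu,y)\mapsto\sum_i\mu_ig_{c_i}(y)$ is continuous, affine in the probability vector $\mu$, and convex in $y$. Both variables range over compact convex sets, so the minimax theorem [15] gives

$$\min_{y\in W}\max_ig_{c_i}(y)=\max_\mu\min_{y\in W}\sum_i\mu_ig_{c_i}(y).$$

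It remains to show that, for each $\mu$, the point $y:=\sum_i\mu_iw_{c_i}$ satisfies $\sum_i\mu_ig_{c_i}(y)\le0$.

Put $\bar c:=\sum_i\mu_ic_i$, $\bar t:=\sum_i\mu_iTc_i$ and $z_i:=c_i-Tc_i$. With $\bar z,V$ as in Lemma 2.4,

$$\begin{aligned}\sum_i\mu_i\big(\|x-c_i\|^2-\|y-Tc_i\|^2\big)&=\|x-\bar c\|^2-\|y-\bar t\|^2+\frac12\sum_{i,j}\mu_i\mu_j\Delta_T(c_i,c_j)\\&\ge\|x-\bar c\|^2-\|y-\bar t\|^2+V.\end{aligned}$$

Therefore

$$\sum_i\mu_ig_{c_i}(y)\le\sum_i\mu_i\varphi(\|z_i-(x-y)\|^2)-V-\|x-\bar c\|^2+\|y-\bar t\|^2.\tag{2}$$

In case 1 we have $x-y=\bar z$ and $y-\bar t=x-\bar c$. In case 2 we have $y=\bar t$ and $(x-y)-\bar z=x-\bar c$. In either case the right-hand side of (2) is nonpositive by the corresponding part of Lemma 2.4. □

The next lemma produces a gauge from a condition in which convexity plays no role.

**Lemma 2.6.** *Let $T:C\to H$ be nonexpansive and let $\lambda:\mathbb R_+^*\to(0,1]$ satisfy*

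$$\forall\varepsilon>0\,\forall x,y\in C\ \big(e_T(x,y)\ge\varepsilon\to\Delta_T(x,y)\ge\lambda(\varepsilon)\,e_T(x,y)^2\big).$$

*Then $T$ has a gauge $\varphi$ with $\frac34\lambda(\varepsilon/2)\varepsilon^2\le\varphi(\varepsilon^2)\le\varepsilon^2$ for all $\varepsilon>0$.*

**Proof:** Take $\varphi(t):=\sup_{\varepsilon>0}\lambda(\varepsilon)(t-\varepsilon^2)_+$. This function is convex, vanishes at $0$ and obeys the stated bounds. For $t=e_T(x,y)^2$, the terms with $\varepsilon\le e_T(x,y)$ are at most $\Delta_T(x,y)$ by assumption, and the others vanish. □

For a normal modulus $\omega$ and $b\in(0,\infty]$ define

$$\lambda_{\omega,b}(\varepsilon):=\inf\left(\{1\}\cup\left\{\frac{d\,\omega(d,\eta)}{\eta^2}\ :\ d,\eta\in\mathbb R_+^*,\ \varepsilon\le\eta\le2d\le2b\right\}\right).$$

**Theorem 2.7.** *Let $C\subseteq H$ have diameter at most $b\in(0,\infty]$ and let $T:C\to H$ have the normal SNE-modulus $\omega$. If $\lambda_{\omega,b}(\varepsilon)>0$ for all $\varepsilon>0$, then $T$ has an extension $S:H\to\overline{co}\,(ran(T))$ with the SNE-modulus*

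$$\tilde\omega(d,\varepsilon):=\frac{3\varepsilon^2}{8d}\,\lambda_{\omega,b}(\varepsilon/2).$$

*For $b<\infty$ the hypothesis always holds, since then*

$$\lambda_{\omega,b}(\varepsilon)\ge\min\left\{1,\frac{\omega(b,\varepsilon)}{4b}\right\}.$$

**Proof:** Let $x,y\in C$, $d:=\|x-y\|$ and $\eta:=e_T(x,y)\ge\varepsilon$. Then $\eta\le2d\le2b$ and

$$\Delta_T(x,y)\ge d\,(d-\|Tx-Ty\|)\ge d\,\omega(d,\eta)\ge\lambda_{\omega,b}(\varepsilon)\,\eta^2.$$

Now apply Lemma 2.6 and part 2 of Theorem 2.5. For the last claim, note that $\varepsilon\le\eta\le2d\le2b$ implies $\omega(d,\eta)\ge\omega(b,\varepsilon)$ and $d/\eta^2\ge1/(4b)$. □

In particular, an SNE-selfmapping of a bounded set extends to an SNE-selfmapping of its closed convex hull. We next show that boundedness cannot be omitted.

**Example 2.8.** In $\mathbb R^2$ let $x_0:=(0,1)$ and $x_n:=(n,-2^{1-n})$ for $n\ge1$. Put $C:=\{x_n:n\ge0\}$ and $Tx_n:=x_{n+1}$. For $k,n\ge1$,

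$$\Delta_T(x_k,x_n)=3\,e_T(x_k,x_n)^2,\qquad\Delta_T(x_0,x_n)=6\cdot2^{-n}+3\cdot4^{-n}>0.$$

Only finitely many $x_n$ lie within any given distance of $x_0$, so $T:C\to C$ is SNE.

Let $S$ be any nonexpansive extension of $T$ to $\mathbb R^2$, and put $y_n:=(x_0+x_{2n})/2$. By the parallelogram law,

$$\Big\|Sy_n-\frac{x_1+x_{2n+1}}2\Big\|^2\le\frac14\Delta_T(x_0,x_{2n})\to0.$$

Thus $y_n-x_n\to(0,\frac12)$ while $Sy_n-Sx_n\to(0,-\frac12)$. Hence $S$ is not SNE.

The mapping in this example nearly reflects a point across a long segment. Its modulus does not register this, because the relevant points of $C$ are far apart. The next two lemmas quantify this effect.

**Lemma 2.9.** *Let $S:H\to H$ be nonexpansive, $x,y\in H$, and let $m\ge1$ be an integer. Then there are $x',y'\in H$ with $x'-y'=(x-y)/m$ and*

$$\Delta_S(x',y')\le\frac{\Delta_S(x,y)}{m^2},\qquad e_S(x',y')\ge\frac{e_S(x,y)-\sqrt{\Delta_S(x,y)}}m.$$

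**Proof:** Put $x_j:=y+j(x-y)/m$ and $s_j:=Sx_j-Sx_{j-1}$. The mean of $s_1,\dots,s_m$ is $\bar s=(Sx-Sy)/m$, so

$$\frac1m\sum_{j=1}^m\big(\Delta_S(x_j,x_{j-1})+\|s_j-\bar s\|^2\big)=\frac{\|x-y\|^2}{m^2}-\|\bar s\|^2=\frac{\Delta_S(x,y)}{m^2}.$$

All terms are nonnegative. Hence for some $j$ both $\Delta_S(x_j,x_{j-1})$ and $\|s_j-\bar s\|^2$ are at most $\Delta_S(x,y)/m^2$. Since $e_S(x_j,x_{j-1})\ge e_S(x,y)/m-\|s_j-\bar s\|$, we can take $x':=x_j$ and $y':=x_{j-1}$. □

**Lemma 2.10.** *Let $u,v\in H$ be orthonormal, let $\omega$ be normal, and let $0<\eta\le2d$ be such that $\delta:=d\,\omega(d,\eta)/\eta^2\le1/24$. Put $h:=\eta/2$ and $h':=h\sqrt{1-12\delta}$, and define $G$ on three points by*

$$G(du):=du,\qquad G(-du):=-du,\qquad G(hv):=-h'v.$$

*Then $G$ has the SNE-modulus $\omega$. If an extension $S:H\to H$ of $G$ has the SNE-modulus $\tilde\omega$, then*

$$\tilde\omega(r,\varepsilon/2)\le\frac{12\,\delta\,\varepsilon^2}{r}\qquad\text{whenever }0<\varepsilon\le\eta\text{ and }\varepsilon\le r\le\frac{2d\varepsilon}\eta.$$

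**Proof:** For the pair $du,-du$ we have $e_G=0$. For the pairs $hv,\pm du$ the distance lies in $[d,\sqrt2d]$, and

$$e_G=h+h'\le\eta,\qquad\Delta_G=h^2-h'^2=3\delta\eta^2.$$

So $G$ shortens this distance by at least $3\delta\eta^2/(2\sqrt2d)\ge\omega(d,\eta)$. The first claim follows by normality.

Being nonexpansive, $S$ fixes the segment $[-du,du]$ pointwise. Since $\rho:=r\eta/(2\varepsilon)\in[h,d]$, this segment contains a point $q$ with $\|hv-q\|=\rho$. We have

$$e_S(hv,q)=h+h',\qquad\Delta_S(hv,q)=3\delta\eta^2\le h^2/2\le h'^2.$$

Apply Lemma 2.9 to $hv,q$ with $m:=\lfloor\eta/\varepsilon\rfloor\in[\eta/(2\varepsilon),\eta/\varepsilon]$. The resulting points satisfy $\|x'-y'\|=\rho/m\le r$ and $e_S(x',y')\ge h/m\ge\varepsilon/2$. Hence

$$\tilde\omega(r,\varepsilon/2)\le\|x'-y'\|-\|Sx'-Sy'\|\le\frac{\Delta_S(x',y')}{\|x'-y'\|}\le\frac{3\delta\eta^2}{m\rho}\le\frac{12\,\delta\,\varepsilon^2}r.\qquad\square$$

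**Theorem 2.11.** *Let $\dim H\ge2$ and let $\omega$ be normal. The following are equivalent.*

(a) *For every $C\subseteq H$, every $T:C\to C$ with SNE-modulus $\omega$ has an SNE-extension $H\to H$.*

(b) *There is a modulus $\tilde\omega$ such that, for every $C\subseteq H$, every $T:C\to H$ with SNE-modulus $\omega$ has an extension $H\to H$ with SNE-modulus $\tilde\omega$.*

(c) *For every $\varepsilon_0>0$ there is a $\lambda>0$ such that $\omega(d,\varepsilon)\ge\lambda\varepsilon^2/d$ whenever $\varepsilon_0\le\varepsilon\le2d$.*

**Proof:** Condition (c) says that $\lambda_{\omega,\infty}$ is strictly positive. So (c) implies (b) by Theorem 2.7, and (b) clearly implies (a).

Suppose that (c) fails. Then there are $\varepsilon_0>0$ and $d_n,\eta_n$ $(n\ge0)$ with $\varepsilon_0\le\eta_n\le2d_n$ and

$$\frac1{24}\ge\delta_n:=\frac{d_n\,\omega(d_n,\eta_n)}{\eta_n^2}\to0.$$

Fix orthonormal $u,v$. Let $G_n$ be the mapping of Lemma 2.10 for $d_n,\eta_n$, and let $F_n$ be its domain. Both $F_n$ and $G_n(F_n)$ lie in the closed ball of radius $d_n$ about $0$. Put $R_0:=4d_0$, $R_{n+1}:=R_n+4(d_n+d_{n+1})$ and

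$$L:=\{x\in H:\langle x,v\rangle\le0\},\qquad C:=L\cup\bigcup_n(R_nv+F_n).$$

Define $T:=0$ on $L$, and $T(R_nv+x):=G_nx$ for $x\in F_n$. Then $T(C)\subseteq L\subseteq C$.

Pairs within one set $R_nv+F_n$ respect the modulus $\omega$ by Lemma 2.10. Every other pair satisfies $\|x-y\|\ge3\|Tx-Ty\|$, because $R_n\ge4d_n$ and $|R_n-R_k|\ge4(d_n+d_k)$ for $k\ne n$. For such a pair,

$$\|x-y\|-\|Tx-Ty\|\ge\tfrac12\big(\|x-y\|+\|Tx-Ty\|\big)\ge\tfrac12e_T(x,y).$$

As $\omega$ is normal, it follows that $T$ has the modulus $\omega$.

If $T$ had an extension $S$ with some SNE-modulus $\tilde\omega$, then $S(R_nv+\cdot)$ would extend $G_n$ with the same modulus. Lemma 2.10 with $r=\varepsilon=\varepsilon_0$ would give $\tilde\omega(\varepsilon_0,\varepsilon_0/2)\le12\delta_n\varepsilon_0$ for all $n$, which is impossible. So (a) fails. □

**Remark 2.12.** Let $\dim H\ge2$.

1. Suppose that $\tilde\omega$ serves as an extension modulus for all mappings with normal modulus $\omega$ on sets of diameter at most $2b$. If $\lambda_{\omega,b}(\varepsilon)<1/24$, Lemma 2.10 with $r=\varepsilon$ yields
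$$\tilde\omega(\varepsilon,\varepsilon/2)\le12\,\varepsilon\,\lambda_{\omega,b}(\varepsilon).$$
Theorem 2.7 achieves the value $\frac3{32}\,\varepsilon\,\lambda_{\omega,2b}(\varepsilon/4)$. In this range it is therefore optimal among moduli of the form $\chi(\varepsilon)/d$, up to absolute constants in front and in the arguments.

2. Let $\omega(d,\varepsilon)=\min\{\varepsilon/2,\varepsilon^p/d^q\}$ with $p>0$, $q\ge0$. Then $d\,\omega(d,\eta)/\eta^2=\min\{d/(2\eta),\eta^{p-2}d^{1-q}\}$. So (c) holds exactly when $q\le1$ and $p\ge q+1$. In the scale-invariant case $q=p-1$, this means $p\le2$.

3. For the same moduli with $p>2$, $q\ge1$ and sets of diameter at most $b<\infty$, Theorem 2.7 gives a modulus of order $\varepsilon^p/(b^{q-1}d)$ for small $\varepsilon$. The degree $p$ is thus retained. Lemma 2.10, applied with $\eta=\varepsilon$ and endpoints $\pm\frac b2u$, shows that this order is sharp throughout $2\varepsilon\le d\le b$, with constants depending only on $p,q$.

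For a related class we can describe the extendable mappings individually. A mapping $T$ is *super strongly nonexpansive* (SSNE) [11] if there is a $\chi:\mathbb R_+^*\to\mathbb R_+^*$ such that $e_T(x,y)\ge\varepsilon$ implies $\Delta_T(x,y)\ge\chi(\varepsilon)$. This formulation is from [16, Proposition 2.6]. SSNE-mappings are SNE, but the converse fails even for mappings defined on all of $\mathbb R^2$ [11, Example 3.7].

**Theorem 2.13.** *Let $C\subseteq H$ be arbitrary. A mapping $T:C\to H$ has an SSNE-extension $H\to H$ if and only if it has a gauge.*

**Proof:** Sufficiency follows from Theorem 2.5, with $\chi(\varepsilon):=\varphi(\varepsilon^2)$. Conversely, let $S:H\to H$ be SSNE with modulus $\chi$. We verify the hypothesis of Lemma 2.6 for $S$ with

$$\lambda(\varepsilon):=\min\{1/4,\ \chi(\varepsilon)/(16\varepsilon^2)\}.$$

Let $\eta:=e_S(x,y)\ge\varepsilon$. If $\eta\le4\varepsilon$ or $\Delta_S(x,y)\ge\eta^2/4$, then $\Delta_S(x,y)\ge\lambda(\varepsilon)\eta^2$ is immediate. Otherwise apply Lemma 2.9 with $m:=\lfloor\eta/(2\varepsilon)\rfloor\ge\eta/(4\varepsilon)$. Then $e_S(x',y')\ge\eta/(2m)\ge\varepsilon$, and so

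$$\Delta_S(x,y)\ge m^2\chi(\varepsilon)\ge\lambda(\varepsilon)\eta^2.\qquad\square$$

A set $G\subseteq H\times H$ is *uniformly monotone* if, for each $\varepsilon>0$, the products $\langle u-u',w-w'\rangle$ with $(u,w),(u',w')\in G$ and $\|u-u'\|\ge\varepsilon$ have a positive lower bound. The correspondence with SSNE-mappings used in the next proof is that of [11, Proposition 3.5]. For operators with convex domain, quadratic growth of the modulus was obtained by a subdivision argument in [11, Proposition 4.1].

**Corollary 2.14.** *A nonempty set $G\subseteq H\times H$ lies in the graph of a maximal monotone, uniformly monotone operator $A$ if and only if there is a gauge $\varphi$ with*

$$\langle u-u',w-w'\rangle\ge\varphi(\|u-u'\|^2)\quad\text{for all }(u,w),(u',w')\in G.\tag{3}$$

*In that case $A$ can be chosen to satisfy (3) with the same $\varphi$ and to have $dom(A)\subseteq\overline{co}\,(dom(G))$. Every uniformly monotone $G$ with bounded domain has such an extension.*

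**Proof:** For monotone $G$, the rule $T(u+w):=w-u$, where $(u,w)\in G$, defines a nonexpansive mapping with

$$\Delta_T=4\langle u-u',w-w'\rangle,\qquad e_T=2\|u-u'\|.$$

Thus (3) says that $T$ has the gauge $4\varphi(t/4)$, and $G$ is uniformly monotone exactly when $T$ is SSNE.

Assume (3). Take $S$ from part 1 of Theorem 2.5, and let $A$ have the graph

$$\left\{\left(\frac{x-Sx}2,\frac{x+Sx}2\right):x\in H\right\}.$$

Then $A$ extends $G$, satisfies (3), and has its domain in $\overline{co}\,(dom(G))$. By Minty's theorem [12], a monotone operator is maximal if and only if $ran(I+A)=H$, which holds here.

Conversely, by the same theorem, the mapping associated with a maximal monotone, uniformly monotone operator is defined on all of $H$. It has a gauge by Theorem 2.13.

Finally, let $T$ be SSNE with modulus $\chi$ and let $dom(G)$ have diameter at most $b\in\mathbb R_+^*$. Then $e_T\le2b$, so Lemma 2.6 applies with $\lambda(\varepsilon):=\min\{1,\chi(\varepsilon)/(4b^2)\}$. □

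We now return to the setting of [10, Theorem 2.16], with a general gauge in place of firm nonexpansivity. The passage from an extension theorem to an exact worst-case analysis is the method of performance estimation. See [14] for operator classes defined by quadratic inequalities.

**Corollary 2.15.** *Fix a gauge $\varphi$, integers $N\ge1$, $n\ge0$, and $b,K\ge0$. Consider all real Hilbert spaces $H$, all $x\in H$ with $\|x\|\le b$, and all $T=T_N\circ\dots\circ T_1$, where the $T_i:H\to H$ have gauge $\varphi$ and fixed points $p_i$ with $\sum_i\|p_i\|^2\le K^2$. Then the supremum of $\|T^{n+1}x-T^nx\|^2$ is attained in dimension $M:=(n+2)N+1$. It equals the maximum of a linear function over an explicit compact convex set of $M\times M$ matrices.*

**Proof:** Consider vectors $y_0,\dots,y_{(n+1)N},p_1,\dots,p_N$ with $\|y_0\|^2\le b^2$ and $\sum_i\|p_i\|^2\le K^2$. For $1\le i\le N$ put

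$$\Gamma_i:=\{(p_i,p_i)\}\cup\{(y_{kN+i-1},y_{kN+i}):0\le k\le n\},$$

and require for all $(s,t),(s',t')\in\Gamma_i$ that

$$\|t-t'\|^2+\varphi\big(\|(s-s')-(t-t')\|^2\big)\le\|s-s'\|^2.$$

Each squared norm is a linear function of the Gram matrix of the $M$ vectors. These conditions therefore define a nonempty closed convex set of positive semidefinite matrices. It is bounded because $\|y_{kN+i}-p_i\|\le\|y_{kN+i-1}-p_i\|$. We maximize $\|y_{(n+1)N}-y_{nN}\|^2$ over this set.

Every admissible choice of $H,x,T_i,p_i$ gives such a matrix through the intermediate iterates. Conversely, every such matrix is the Gram matrix of vectors in $\mathbb R^M$. Each $\Gamma_i$ is then the graph of a mapping with gauge $\varphi$, which extends to $\mathbb R^M$ by Theorem 2.5. □

Definition 2.1 makes sense in any normed space. Our last result shows that Theorem 2.7 is nevertheless confined to Hilbert space.

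**Theorem 2.16.** *Let $X$ be a real normed space. Suppose that every SNE-mapping from a set of at most three points of $X$ into $X$ has an SNE-extension to any one additional point. Then $X$ is an inner product space.*

**Proof:** We first claim that if

$$\|z'-p\|<\|z-p\|,\qquad\|z'-q\|<\|z-q\|,\qquad\|p-w\|+\|w-q\|=\|p-q\|,$$

then

$$\|z'-w\|\le\|z-w\|.\tag{4}$$

Indeed, the mapping which fixes $p,q$ and sends $z$ to $z'$ is SNE. Let $S$ be an SNE-extension to $w$. Since

$$\|p-q\|\le\|p-Sw\|+\|Sw-q\|\le\|p-w\|+\|w-q\|=\|p-q\|,$$

we have $\|Sw-Sp\|=\|w-p\|$. Hence $e_S(w,p)=0$, that is, $Sw=w$. Now (4) follows from nonexpansivity.

Next, $X$ is strictly convex. Otherwise some line meets the unit sphere in a segment $[u,v]$ with $u\ne v$, and the norm exceeds $1$ on the rest of that line. Take

$$p:=0,\qquad q:=u+v,\qquad w:=u,\qquad z:=u+\tfrac12(u-v),\qquad z':=v.$$

Here $\|q\|=2$, and both $z$ and $q-z=v+\frac12(v-u)$ have norm greater than $1$. So (4) gives $\|v-u\|\le\frac12\|u-v\|$, a contradiction.

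Now let $u\ne v$ be any unit vectors, and put $p:=0$, $q:=u+v$. By strict convexity, $\|q\|<2$. For $s\in(0,1)$ the point $z':=(1-s)v+sq/2$ satisfies $\|z'\|<1$ and $\|q-z'\|<1$. Apply (4) with $z:=u$ and $w:=tq$, where $t\in[0,1]$, and let $s\to0$. This yields $\|v-tq\|\le\|u-tq\|$. By symmetry,

$$\|(1-t)v-tu\|=\|(1-t)u-tv\|,$$

and this holds trivially for $u=v$ as well. Using it also for $-v$ in place of $v$, and rescaling, we obtain

$$\|u\|=\|v\|\ \to\ \|\alpha u+\beta v\|=\|\beta u+\alpha v\|\quad\text{for all }\alpha,\beta\in\mathbb R.$$

By Ficken's theorem [7], this property characterizes inner product spaces among real normed spaces. □
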